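\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qhat}{\hat{\mathcal{Q}}^n_{\mathrm{IS}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Sufficient Sample Size Theorem\\ for Probabilistic PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lopez, Boyeau, Yosef, Jordan, and Regier bound the error of self-normalized importance sampling when a Gaussian variational distribution is the proposal for the posterior of probabilistic principal component analysis. Their argument rests on two results: a concentration inequality for Gaussian quadratic forms, and a theorem of Chatterjee and Diaconis that is proved by truncating the weights. We give a self-contained proof, under a page long, that needs neither. Symmetrization and the Cauchy--Schwarz inequality bound the error in terms of the expected largest weight. After that, the only fact required of the model is that one Gaussian integral converges. The proof delivers the stated exponent and failure probability, with half the stated error. In a separate calculation, we make the threshold on the sample size explicit and find its optimal constant.
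\end{abstract}

\section{Introduction}

Bayesian decisions depend on posterior expectations. For a model fit with auto-encoding variational Bayes, a natural way to estimate them is importance sampling, with particles drawn from the variational distribution. Lopez et al.~\cite{lopez} study this estimator for probabilistic principal component analysis (pPCA). Their main theorem says that the error decays polynomially in the number of particles, with an exponent set by the spectral norm of a matrix that compares the posterior and variational covariances.

Why does such a bound take work? The weights can have infinite variance, so Chebyshev's inequality is unavailable. The argument in~\cite{lopez} gets around this in two stages. First, it proves that the log-weight concentrates, by diagonalizing a quadratic form, computing and bounding its moment generating function, and applying a sub-exponential tail inequality. Second, it invokes a theorem of Chatterjee and Diaconis~\cite{cd}. The proof of that theorem truncates the weights, bounds the three resulting error terms, and then combines separate estimates for the numerator and the denominator.

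We replace both stages with a three-step argument. First, we bound the error by the square root of the expected largest weight. Second, we bound a power of the largest weight by the sum of the powers of all the weights. Third, we apply Markov's inequality once, to the numerator and denominator viewed as a point in the plane. No truncation level is chosen, no tail bound for the weights is proved, and no Gaussian integral is evaluated.

We begin with notation and earlier work (Section~\ref{sec:background}). We then state the theorem and the one lemma behind it (Section~\ref{sec:main}), and examine how large the sample must be for the bound to apply (Section~\ref{sec:threshold}). The entire proof of the theorem is in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

\subsection{Estimation of posterior expectations}

Fix an observation $x$. Write $p$ for the posterior density $p_\theta(z\mid x)$ and $q$ for the variational density $q_\phi(z\mid x)$, both positive on $\mathbb{R}^d$. Let $\rho=p/q$, so that $\E_q[\rho g]=\E_p g$ whenever $g$ is nonnegative or $p$-integrable. The forward Kullback--Leibler divergence is $L=\E_p\log\rho$.

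Draw $z_1,\dots,z_n$ independently from $q$ and put $\rho_i=\rho(z_i)$. The self-normalized importance sampling estimator of $\Q=\E_p f$ is
\begin{align}
\Qhat=\frac{\sum_{i=1}^n\rho_i f(z_i)}{\sum_{i=1}^n\rho_i}.
\end{align}
The computable weights $p_\theta(x,z_i)/q(z_i)$ give the same estimator, since the factor $p_\theta(x)$ cancels. We use $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms.

\subsection{Importance sampling with heavy-tailed weights}

Chatterjee and Diaconis~\cite{cd} show that roughly $e^L$ particles are necessary and sufficient when $\log\rho$ concentrates under $p$. Truncation also underlies the later bounds of Branchini and Elvira~\cite{be}, who work with a centered numerator as we do, and of Block and Shetty~\cite{bs}. Beh et al.~\cite{beh} characterize consistency in rare-event problems. Closest in method to our proof is Proposition~2.1 of Deligiannidis et al.~\cite{djkw}. It obtains polynomial rates from a fractional moment of the weights through the von Bahr--Esseen inequality~\cite{vbe}, under a moment condition on $f$ with respect to the proposal. Here the condition on $f$ is with respect to the posterior.

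Our tools are classical. Symmetrization by random signs can be found in~\cite[Chapter~6]{lt}. Extracting a maximum from a sum of squares and then applying Cauchy--Schwarz is a familiar device, used for example by Rudelson~\cite{rudelson} for sample covariance matrices. The largest weight itself appears in~\cite[Section~2]{cd} as a convergence diagnostic. There it is divided by the sum of the weights, and an example shows that this ratio can be small while the estimator fails. We divide by $n$, which yields a bound valid for all $p$ and $q$.

\section{Sample size analysis for pPCA}
\label{sec:ppca}

In pPCA, $z\sim\mathrm{Normal}(0,I)$ and $x\mid z\sim\mathrm{Normal}(Wz+\mu,\sigma^2I)$. The posterior and its variational approximation are
\begin{align}
p=\mathrm{Normal}(m,\Sigma),\qquad q=\mathrm{Normal}(\nu,D).
\end{align}
Here $\Sigma=\sigma^2(W^\top W+\sigma^2I)^{-1}$ and $m=\sigma^{-2}\Sigma W^\top(x-\mu)$, while $\nu$ and $D$ are the outputs of the encoder at $x$. The matrix $D$ is diagonal in~\cite{lopez}; we only need it to be positive definite. As in~\cite{lopez}, set
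\begin{align}
A=\Sigma^{1/2}D^{-1}\Sigma^{1/2}-I,\qquad \gamma=\max\left(1,4\norm{A}_2\right).
\end{align}

\subsection{Error of the estimator}
\label{sec:main}

Our lemma makes no use of Gaussianity.

\begin{lemma}[Control by the largest weight]
\label{lem:max}
Let $\omega=\frac1n\E\max_i\rho_i$. For every $h:\mathbb{R}^d\to\mathbb{R}^k$ with $\E_p|h|^2<\infty$,
\begin{align}
\E\left|\frac1n\sum_{i=1}^n\rho_ih(z_i)-\E_ph\right|\le 2\sqrt{\omega\,\E_p|h|^2}.
\end{align}
\end{lemma}

Any finite moment of the weights beyond the first makes $\omega$ decay polynomially in $n$. This gives Theorem~1 of~\cite{lopez}.

\begin{thm}[Sufficient sample size]
\label{thm:main}
The constant $M=\E_p\exp\{\frac2\gamma(\log\rho-L)\}$ is finite. Let $\kappa>0$ and $\E_pf^2\le\kappa$. If $n=\beta e^L$ with $\beta\ge M^{2\gamma}$, then
\begin{align}
\label{eq:main}
\Prob\left(\left|\Qhat-\Q\right|\ge\frac{2\sqrt{3\kappa}}{\beta^{1/(8\gamma)}-\sqrt3}\right)\le\frac{\sqrt3}{\beta^{1/(8\gamma)}}.
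\end{align}
\end{thm}

As in the original, the bound is vacuous unless $\beta^{1/(8\gamma)}>\sqrt3$. The proof shows slightly more: the factor $2$ can be dropped, and $\kappa$ need only bound the posterior variance of $f$. It also explains the spectral norm, whose sole purpose is to guarantee that $M$ is finite.

\subsection{Size of the threshold}
\label{sec:threshold}

In~\cite{lopez}, the condition on $\beta$ is phrased through a number $t^*(x)$, introduced by the assertion that there exists a $t^*(x)$ with
\begin{align}
\label{eq:tstar}
\Prob_p\left(|\log\rho-L|\ge t\right)\le e^{-t/(8\norm{A}_2)}\quad\text{for all }t>t^*(x).
\end{align}
The theorem is printed with the condition $\beta>\log t^*(x)$, and its proof uses $\log\beta>t^*(x)$. Enlarging $t^*(x)$ preserves Eq.~\eqref{eq:tstar}, so Theorem~\ref{thm:main} gives both versions: take $t^*(x)\ge\exp(M^{2\gamma})$ for the first and $t^*(x)\ge2\gamma\log M$ for the second. Neither choice depends on $f$, $\kappa$, or $n$.

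The next result is not needed for Theorem~\ref{thm:main}. It shows that the short proof does not hide an excessive threshold. Let
\begin{align}
\label{eq:bV}
b=\Sigma^{1/2}D^{-1}(m-\nu),\qquad V=\tfrac12\norm{A}_F^2+|b|^2.
\end{align}
The number $V$ is the posterior variance of $\log\rho$.

\begin{prop}[Explicit and optimal thresholds]
\label{prop:threshold}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item the condition $\beta\ge M^{2\gamma}$ holds whenever $\log\beta\ge8V/\gamma$;
\item Eq.~\eqref{eq:main} holds, more generally, whenever $\log\beta\ge4V/\gamma$; and
\item the constant $4$ cannot be lowered, even for $d=1$.
\end{enumerate}
\end{prop}

The example behind the third claim also shows that the freedom to enlarge $t^*(x)$ is necessary. Eq.~\eqref{eq:main} can fail for $\log\beta>t^*(x)$ if $t^*(x)$ is an arbitrary number satisfying Eq.~\eqref{eq:tstar}, or if it is the particular value computed in the appendix of~\cite{lopez} (see Appendix~\ref{app:tstar}).

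\section{Discussion}

We have derived the sample size theorem of~\cite{lopez} from the inequalities of Jensen, Cauchy--Schwarz, and Markov. Treating the numerator and denominator together also secures the stated failure probability. Theorem~1.2 of~\cite{cd} has failure probability $2\epsilon$, whereas~\cite{lopez} applies it with $\epsilon$; our proof does not incur this factor.

Lemma~\ref{lem:max} can stand in for truncation in other models. Since $\max_i\rho_i\le T+\sum_i\rho_i\mathbf{1}\{\rho_i>T\}$, we have $\omega\le T/n+\Prob_p(\rho>T)$ for every $T>0$. The choice $T=\sqrt{ne^L}$ recovers the upper bound in Theorem~1.1 of~\cite{cd} to within a factor of two.

\section*{Broader impact}

This work is theoretical. Its guarantees concern Monte Carlo error under a fitted model, and they should not be read as evidence that the model is adequate for a given decision.

\newpage
\appendix
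\part*{Appendices}

Appendix~\ref{app:proofs} contains the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:threshold} contains the supplementary calculations on the threshold.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:max}}

\begin{proof}
The vectors $X_i=\rho_ih(z_i)$ are independent with mean $\E_ph$. Let $(X_i')$ be an independent copy of $(X_i)$, and let $(\zeta_i)$ be independent uniform signs, independent of both. Then
\begin{align}
\label{eq:sym}
\E\Big|\sum_i(X_i-\E X_i)\Big|
\le\E\Big|\sum_i\zeta_i(X_i-X_i')\Big|
\le2\,\E\Big|\sum_i\zeta_iX_i\Big|
\le2\,\E\Big(\sum_i|X_i|^2\Big)^{1/2}.
\end{align}
The first step uses Jensen's inequality over $(X_i')$ and the symmetry of $X_i-X_i'$. The second is the triangle inequality, and the third is Jensen's inequality over the signs. Now
\begin{align}
\label{eq:pull}
\sum_i|X_i|^2\le\Big(\max_i\rho_i\Big)\Big(\sum_i\rho_i|h(z_i)|^2\Big),
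\end{align}
and the two factors have means $n\omega$ and $n\E_p|h|^2$. By Cauchy--Schwarz, the right side of Eq.~\eqref{eq:sym} is at most $2n\sqrt{\omega\,\E_p|h|^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $s=2/\gamma$ and $\epsilon=\sqrt3\,\beta^{-1/(8\gamma)}$.

\textit{Step 1: Finite moment.}
In the coordinate $\xi=\Sigma^{-1/2}(z-m)$, the quadratic parts of $\log p$ and $\log q$ are $-\frac12|\xi|^2$ and $-\frac12\xi^\top(I+A)\xi$. So $\log(p\rho^s)$ is a quadratic polynomial with quadratic part $-\frac12\xi^\top(I-sA)\xi$. This is negative definite because $s\norm{A}_2\le\frac12$. Hence $M=e^{-sL}\E_p\rho^s$ is finite.

\textit{Step 2: Largest weight.}
We may assume $\epsilon<1$, so that $\beta>1$. Applying Jensen's inequality and bounding a maximum by a sum,
\begin{align}
\label{eq:maxsum}
\omega^{1+s}\le\E\max_i(\rho_i/n)^{1+s}\le n\,\E_q(\rho/n)^{1+s}=n^{-s}\,\E_p\rho^s.
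\end{align}
The right side equals $M\beta^{-2/\gamma}\le\beta^{-3/(2\gamma)}$. Since $1+s\le3$, it follows that $\omega\le\beta^{-1/(2\gamma)}=\epsilon^4/9$.

\textit{Step 3: Self-normalization.}
Take $h=\big(1,(f-\Q)/\sqrt\kappa\big)$, for which $\E_ph=(1,0)$ and $\E_p|h|^2\le2$. Write $(Z,N)=\frac1n\sum_i\rho_ih(z_i)$. Lemma~\ref{lem:max} gives $\E|(Z-1,N)|\le\sqrt{8\omega}\le\epsilon^2$. By Markov's inequality, $|(Z-1,N)|<\epsilon$ with probability at least $1-\epsilon$. On that event,
\[
\left|\Qhat-\Q\right|=\frac{\sqrt\kappa\,|N|}{Z}<\frac{\sqrt\kappa\,\epsilon}{1-\epsilon}=\frac{\sqrt{3\kappa}}{\beta^{1/(8\gamma)}-\sqrt3}.\qedhere
\]
\end{proof}

\section{Analytical derivations for the threshold}
\label{app:threshold}

\subsection{Proof of Proposition~\ref{prop:threshold}}

\begin{proof}
We start with a standard calculation; see~\cite{lm,bechar} and~\cite[Lemma~10]{beh}. Under $p$, the vector $\xi=\Sigma^{-1/2}(z-m)$ is standard normal, and
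\begin{align}
\label{eq:logratio}
\log\rho-L=\tfrac12\left(\xi^\top A\xi-\Tr A\right)+b^\top\xi.
\end{align}
Let $a_j$ be the eigenvalues of $A$, and let $b_j$ be the coordinates of $b$ in a corresponding orthonormal eigenbasis. For $|s|\norm{A}_2<1$, integrating one coordinate at a time gives
\begin{align}
\label{eq:mgf}
\log\E_pe^{s(\log\rho-L)}
=\frac12\sum_j\left[-\log(1-sa_j)-sa_j+\frac{s^2b_j^2}{1-sa_j}\right]
\le\frac{s^2V}{2(1-|s|\norm{A}_2)}.
\end{align}
Here we used $-\log(1-u)-u=\sum_{k\ge2}u^k/k\le u^2/(2(1-|u|))$ for $|u|<1$.

\textit{Claim 1.}
With $s=2/\gamma$, Eq.~\eqref{eq:mgf} gives $\log M\le4V/\gamma^2$. Thus $2\gamma\log M\le8V/\gamma$.

\textit{Claim 2.}
We repeat Appendix~\ref{app:proofs} with H\"older's inequality in place of Cauchy--Schwarz. Put
\[
s=\frac4{3\gamma},\qquad r=\frac{2+2s}{2+s}\in(1,2),\qquad\eta=\beta^{-1/(8\gamma)},\qquad\epsilon=\sqrt3\,\eta,
\]
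and assume again that $\epsilon<1$. Since $s\norm{A}_2\le\frac13$, the right side of Eq.~\eqref{eq:mgf} is at most $sV/\gamma\le\frac s4\log\beta$. Hence $n^{-s}\E_p\rho^s\le\beta^{-3s/4}=\eta^8$, and Eq.~\eqref{eq:maxsum}, which holds for every $s>0$, gives $\E\max_i(\rho_i/n)^{1+s}\le\eta^8$.

Define $(Z,N)$ from $h=\big(1,(f-\Q)/(2\sqrt\kappa)\big)$, for which $\E_p|h|^2\le5/4$. Because $1\le r\le2$, each step of Eq.~\eqref{eq:sym} remains valid for the $L^r$ norm. Eq.~\eqref{eq:pull} and H\"older's inequality, with exponents $2+s$ and $2/r$, then give
\begin{align}
\E|(Z-1,N)|^r
\le2^r\Big(\E\max_i(\rho_i/n)^{1+s}\Big)^{\frac1{2+s}}\big(\E_p|h|^2\big)^{\frac r2}
\le5^{\frac r2}\,\eta^{\frac8{2+s}}
\le\epsilon^{1+r}.
\end{align}
The last step uses $5^r\le3^{1+r}$ and $1+r=(4+3s)/(2+s)\le8/(2+s)$. By Markov's inequality, $|(Z-1,N)|<\epsilon$ with probability at least $1-\epsilon$. On that event $|\Qhat-\Q|=2\sqrt\kappa\,|N|/Z<2\sqrt\kappa\,\epsilon/(1-\epsilon)$, which proves Eq.~\eqref{eq:main}.

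\textit{Claim 3.}
Take $d=1$ and $x=\mu$, so that $m=0$. For a large $b>0$, let $D=\frac45\Sigma$ and $\nu=-\frac45b\sqrt\Sigma$. This agrees with Eq.~\eqref{eq:bV} and gives $A=\frac14$, $\gamma=1$, and $V=b^2+\frac1{32}$. Fix $c\in(0,4)$ and let $n=\lceil e^{L+cb^2}\rceil$, so that $(\log\beta)/V\to c$ as $b\to\infty$. It suffices to show that Eq.~\eqref{eq:main} fails for some $f$ when $b$ is large.

Write $c=u+u^2/2$ with $u\in(0,2)$, and note that $c>u^2$. Set
\[
B=\{z:ub\le\xi\le ub+1\},\qquad f=\frac{\mathbf{1}_B}{\sqrt{p(B)}},\qquad\kappa=1,\qquad\tau=e^{-u^2b^2/8}.
\]
Let $\doteq$ denote equality up to a factor $e^{O(b)}$. We have $p(B)\doteq\tau^4$, and Eq.~\eqref{eq:logratio} gives $\rho/n\doteq\tau^3$ uniformly on $B$. Therefore $nq(B)\doteq\tau$, $\Q\doteq\tau^2$, and $\rho f/n\doteq\tau$ on $B$.

Let $E_i$ be the event that $z_i$ is the only particle in $B$ and $\sum_{j\ne i}\rho_j\le2n$. Independence, Markov's inequality, and a union bound give $\Prob(E_i)\ge q(B)\big(\frac12-nq(B)\big)$. These events are disjoint, so their union has probability at least $\tau e^{-O(b)}$. For large $b$, the weights sum to at most $3n$ on $E_i$, and so
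\[
\Qhat-\Q\ge\frac{\rho_if(z_i)}{3n}-\Q\ge\tau e^{-O(b)}.
\]
Both the error level and the probability bound in Eq.~\eqref{eq:main} are $O(e^{-cb^2/8})$. Since $c>u^2$, both are eventually smaller than $\tau e^{-O(b)}$, and Eq.~\eqref{eq:main} fails.
\end{proof}

\subsection{Consequences for the choice of \texorpdfstring{$t^*(x)$}{t*(x)}}
\label{app:tstar}

In the preceding example, Markov's inequality and Eq.~\eqref{eq:mgf} with $s=\pm1$ give $\Prob_p(|\log\rho-L|\ge t)\le2e^{V-t}$. Thus $t^*(x)=2V+2\log2$ satisfies Eq.~\eqref{eq:tstar}. The value computed in Appendix~A.1 of~\cite{lopez} is, for the same example,
\[
\frac{8\norm{A/2}_F^2+b^2}{16\norm{A/2}_2}=\frac{b^2}2+\frac1{16}.
\]
With $c=3$ and $b$ large, $\log\beta$ exceeds both numbers, yet Eq.~\eqref{eq:main} fails. The theorem of~\cite{lopez} must therefore be read with $t^*(x)$ sufficiently large. By Proposition~\ref{prop:threshold}, any $t^*(x)\ge4V/\gamma$ suffices under the condition $\log\beta>t^*(x)$.

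\end{document}
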